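# Vanilla Networks Provably Need Stretched-Exponential Width to Find the Task Shared by Latent Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture of Experts (MoE) is expected to help when the gradients of different data clusters interfere. Kawata et al. (2025) modeled this by a regression problem in which a shared task cancels across clusters, and stated that a vanilla network of polynomial width never finds the shared feature under gradient flow. We determine how far this separation can be pushed. For every information exponent $k\ge3$ and every $r\ge k-1$, we construct a teacher with $2r$ clusters on which width $\exp(\tilde\Theta(d^\gamma))$ is necessary and sufficient, even with unlimited data and time. Here $\gamma=\frac{r-k+2}{r}$ for odd $k$ and $\gamma=\frac{r-k+2}{r+2k-2}$ for even $k$. A MoE with $O(1)$ neurons finds the same feature. The obstruction comes from the $d^{-1/2}$ correlations between random feature vectors. For exactly orthogonal features, polynomial width suffices, which corrects the earlier statement. The number of clusters in our smallest example is the minimum possible, and for odd $k$ no teacher in the model has a larger exponent.

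## 1 Introduction

A Mixture of Experts (Jacobs et al., 1991; Shazeer et al., 2017) sends each input to a few specialized subnetworks. One explanation for its success is that routing separates data whose gradients would otherwise cancel. To support this explanation, one needs a lower bound for networks without a router.

Kawata et al. (2025) proposed a model for this purpose. Each of $C$ Gaussian clusters has a local single-index task. All clusters also share a global task, whose coefficients sum to zero. Their Theorem 4.3 concerns a teacher with orthogonal features. It states that, under population gradient flow on the correlation loss, no neuron of a polynomially wide network ever aligns with the global feature.

However, neurons evolve independently under this loss, so one well-placed neuron is enough. The strength of the separation is therefore decided by rare initializations, which an analysis of typical neurons cannot see. In this paper we compute their probability.

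**Contributions.** The table lists the width that a vanilla network needs to find the global feature.

| Teacher | Width | Theorem |
|---|---|---|
| Example 4.1, even $k$, $C=2r\ge 2k-2$ | $\exp\tilde\Theta\big(d^{\frac{r-k+2}{r+2k-2}}\big)$ | 4.2, 4.3 |
| Example 4.1, odd $k$, $C=2r\ge 2k-2$ | $\exp\tilde\Theta\big(d^{\frac{r-k+2}{r}}\big)$ | 4.2, 4.3 |
| Any teacher with $r=\lfloor C/2\rfloor\ge k-1$ | $\exp\tilde O\big(d^{\frac{r-k+2}{r}}\big)$ | 4.4 |
| Correlations $O(d^{-1/2})$ and $C\le2k-3$ | polynomial | 4.4 |
| Orthogonal features | polynomial | 4.4 |

Thus a constant number of clusters can force width $\exp(d^{1-\varepsilon})$ for any fixed $\varepsilon>0$, but never $\exp(d^{1-o(1)})$. On the same teachers, a MoE of constant size weakly recovers every feature (Theorem 4.6). To our knowledge, this is the first superpolynomial width lower bound in this model.

**Notation.** We fix $k$, $C$ and a large constant $K_0$, and take $d$ sufficiently large. The letter $K$ denotes a large constant that may change between occurrences. It depends only on $k,C,K_0$, as do the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ unless we say otherwise. A tilde hides powers of $\log d$. The Euclidean norm is $|\cdot|$. "With high probability" means with probability at least $1-d^{-10}$.

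## 2 Related Works

**Theory of Mixture of Experts.** Chen et al. (2022) separated a MoE from a single expert in clustered classification. Kawata et al. (2025) is the closest work. The data model, the cancellation of the global task and the phased training of the MoE are due to them. Abedsoltan et al. (2026) show that networks trained on the squared loss can develop cluster-specific neurons without a router. Our lower bound does not cover that loss.

**Gradient-based Feature Learning.** The information exponent controls how long SGD needs to find a feature (Ben Arous et al., 2021; Barzilai & Shamir, 2026). These lower bounds are polynomial in $d$, whereas ours holds for all time. Oko et al. (2024) learn nearly orthogonal features of comparable strength with polynomial width. Şimşek et al. (2025) show that mild overparameterization suffices for orthogonal features, and that a spurious minimum appears once correlations pass a threshold independent of $d$. In our examples the correlations vanish as $d\to\infty$. Guarantees for incoherent tensor decomposition assume a bound on the ratio of the component weights (Anandkumar et al., 2014; Sharan & Valiant, 2017). In our setting, cancellation makes the effective ratio very large.

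**Slow–Fast Dynamics.** Trajectories that follow a repelling slow manifold are known from the theory of canards (Benoît et al., 1981). We borrow invariant cones from invariant manifold theory (see Fenichel, 1979) and the retraction argument of Ważewski (1947), and we prove the versions we need. Berthier et al. (2023) apply singular perturbation theory to a different separation of time scales in two-layer networks.

## 3 Problem Setting and Preliminaries

### 3.1 Data Generation

Let $h_k=\mathrm{He}_k/\sqrt{k!}$ be the normalized Hermite polynomial of degree $k\ge3$. We use the teacher of Kawata et al. (2025) with Hermite links, as their lower bound does.

**Assumption 3.1 (Teacher Models).** A sample is generated by drawing $c\sim\mathrm{Unif}[C]$ and $x\sim\mathcal N(\rho v_c,I_d)$, and setting
$$y=\beta_c\,h_k(w_c^*\cdot x)+s_c\,h_k(w_g^*\cdot x)+\nu ,$$
where $\nu$ is independent centered Gaussian noise. The vectors $v_c,w_c^*,w_g^*$ have unit norm, $1\le\rho\le\mathrm{polylog}\,d$, and $|v_c-v_{c'}|\ge1/K_0$ for $c\ne c'$. The coefficients satisfy $\beta_c\in\{\pm1\}$, $\sum_cs_c=0$, $|s_c|\le K_0$ and $|s_1|\ge1/K_0$.

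**Assumption 3.2 (Task Correlation).** Every $v_c$ is orthogonal to every feature. Distinct features satisfy $|w_i^*\cdot w_{i'}^*|\le\delta$, where $d^{-C}\le\delta\le\tilde O(d^{-1/2})$.

Since $\delta$ is only an upper bound, orthogonal features are covered by $\delta=d^{-C}$. We write $\delta_c=w_c^*\cdot w_g^*$ and $r=\lfloor C/2\rfloor$.

### 3.2 Structure of the Student Models

A neuron is $f_j(x)=a_j\sigma(w_j\cdot x+b_j)$, where $a_j\in\{\pm1\}$, $|w_j|=1$ and $\sigma$ is 1-Lipschitz. The vanilla network is $J^{-1}\sum_{j\le J}f_j$.

Put $\alpha(t)=\mathbb E[\sigma(G+t)h_k(G)]$ with $G\sim\mathcal N(0,1)$. Each derivative $\alpha^{(i)}(t)=\mathbb E[\sigma(G+t)\mathrm{He}_{k+i}(G)]/\sqrt{k!}$ is bounded in $t$.

**Assumption 3.3 (Student Activation Functions).** Every bias satisfies $|\alpha^{(i)}(b_j)|\ge1/K_0$ for $0\le i\le r$.

This corresponds to the requirement of $\Theta(1)$ Hermite coefficients in Assumption 3.4(B) of Kawata et al. For ReLU, $\alpha^{(i)}(b)$ is a nonzero multiple of $\mathrm{He}_{k+i-2}(b)e^{-b^2/2}$. Any compact set of biases that avoids finitely many points is therefore allowed. The lower bound uses only $i=0,1$.

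### 3.3 Training Algorithm

The weights $w_j^0$ are independent and uniform on the sphere, and are independent of the signs and biases. They follow the population spherical gradient flow of the correlation loss,
$$\dot w_j=\tfrac Ck\,(I_d-w_jw_j^\top)\nabla_{w_j}\mathbb E[yf_j(x)].\tag{1}$$
The factor $C/k$ only fixes the unit of time.

Our MoE has $M$ experts, each a single neuron with a uniformly random sign. It is trained by a population variant of the first three phases of Kawata et al.

**Algorithm 1.**

- **Phase I.** Run (1) on every expert for time $Kd^{(k-2)/2}$.
- **Phase II.** Let $\theta_j$ be the unit vector along $\mathbb E[yf_j(x)x]$. This is one normalized gradient step from zero for a sigmoid gate. Route $x$ to expert $j$ when $\theta_j\cdot x\ge\rho\cos(\pi/C)$.
- **Phase III.** Redraw $(a_j,w_j)$, and run (1) with the routing indicator inside the expectation.

## 4 Main Results

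### 4.1 Limitations of the Vanilla Neural Network

#### 4.1.1 Main Theorem

**Example 4.1.** Let $r\ge k-1$, $C=2r$ and $s_c=(-1)^c$. Define
$$\mathcal E=\Big(\frac{d^{\,r-k+2}}{\rho^{2r}}\Big)^{1/p},\qquad p=\begin{cases}r&k\text{ odd},\\ r+2k-2&k\text{ even},\end{cases}$$
and put $\ell_*=\sqrt{\mathcal E/d}$ and $\epsilon=(\rho\ell_*)^{r-1}$. The means form a slightly buckled regular polygon,
$$v_c=\sqrt{1-\epsilon^2}\,\Big(\cos\frac{\pi c}r\,e_1+\sin\frac{\pi c}r\,e_2\Big)+\epsilon s_ce_3 .$$
The features are any vectors orthogonal to $e_1,e_2,e_3$ such that:

- Assumption 3.2 holds with $\delta=K_0d^{-1/2}$;
- $|\delta_c|\ge d^{-1/2}/K_0$ for every $c$;
- the numbers $\beta_c\delta_c^k$ take both signs.

Independent uniform features in this subspace meet the first two conditions with probability at least $0.99$ when $K_0$ is large. For odd $k$, they meet the third with probability $1-2^{1-C}$. For even $k$, the third condition says that the $\beta_c$ are not all equal, which Kawata et al. also assume. In that case the teacher satisfies all of their assumptions on the data.

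**Theorem 4.2 (Width lower bound).** In Example 4.1 under Assumption 3.3, suppose that $J\le\exp(\mathcal E/K)$. Then, with high probability,
$$\max_{j\le J}\ \sup_{t\ge0}\ |w_j^t\cdot w_g^*|\le K\sqrt{\frac{\log(Jd)}d}.$$

The right-hand side is the usual bound on the overlaps at initialization. Up to logarithms in the exponent, four clusters with cubic links force width $\exp(d^{1/2})$. Six clusters with quartic links force width $\exp(d^{1/9})$.

#### 4.1.2 Proof Sketch

Write $\kappa_c=w\cdot w_c^*$ and $\xi=w\cdot w_g^*$. Near initialization, up to constants,
$$\dot\xi\approx B\xi^{k-1},\qquad \dot\kappa_c\approx\pm\kappa_c^{k-1}+\delta_cB\xi^{k-1},$$
where $B$ is the part of the global signal that survives cancellation. Starting with overlaps of size $\ell\ge\ell_*$ has probability about $e^{-d\ell^2}$ and gives $B\approx(\rho\ell)^r$.

Any progress toward $w_g^*$ pushes the neuron toward the local features. The local dynamics triggered by this push are faster than those of $\xi$ by the factor $\Lambda=(\delta^{k-2}/B)^{1/(k-1)}$.

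For odd $k$, some $\kappa_c$ has no equilibrium, so the neuron is lost to a local task unless $\Lambda\lesssim1$. For even $k$ there is a repelling equilibrium, and staying near it has probability $e^{-\Theta(\Lambda)}$. Solving $\Lambda\asymp1$ in the first case and $\Lambda\asymp d\ell^2$ in the second gives $d\ell^2\asymp\mathcal E$.

The proof in Appendix B must also handle neurons for which $B$ or $\xi$ is unusually small. The buckling helps here by keeping the gradient of $B$ away from zero. An exactly monotone quantity (Lemma A.1) then extends the bound to all times, with no assumption that Hermite coefficients keep their signs during training.

### 4.2 Optimality of the Lower Bound

#### 4.2.1 Main Theorems

We say that a neuron *finds* $w_g^*$ if $\sup_t|w^t\cdot w_g^*|\ge1/(K\sqrt{\log d})$. This is weak recovery in the sense of Kawata et al.

**Theorem 4.3 (Matching upper bound).** In Example 4.1 under Assumption 3.3, if $J\ge\exp(K\mathcal E)$, then with high probability some neuron finds $w_g^*$.

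**Theorem 4.4 (Upper bound for every teacher).** Under Assumptions 3.1–3.3, if
$$J\ge d^K\exp\big(Kd\,\delta^{2(k-2)/r}/\rho^2\big),$$
then with high probability some neuron finds $w_g^*$.

For $\delta=O(d^{-1/2})$ this width is polynomial whenever $C\le2k-3$. Hence the $2k-2$ clusters of the smallest instance of Example 4.1 are necessary. For odd $k$, the exponent of $d$ in Theorem 4.2 is the largest possible.

**Remark 4.5.** For orthogonal features, Theorem 4.4 gives width $d^K$. Theorem 4.3 of Kawata et al. therefore cannot hold for every polynomial width when the means are separated and Assumption 3.3 holds. Its proof takes the initial local overlaps of every neuron to be $\tilde\Omega(d^{-1/2})$, which fails for some neurons of a wide network. Their assumption that Hermite coefficients keep their signs does not remove the problem. By Lemma A.1(c), the neurons we construct reach overlap $d^{-1/4}$ while those coefficients have changed by only $o(1)$. Theorem 4.2 shows that their conclusion does hold, far beyond polynomial width, for a different teacher in their model.

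#### 4.2.2 Proof Sketch

A cone around $w_g^*$ traps the neuron as soon as $B$ exceeds a large multiple of $\delta^{k-2}$. Moreover, $C$ points on a sphere cannot cancel all moments up to order $\lfloor C/2\rfloor$. These two facts give Theorem 4.4. For even $k$, a topological argument produces a trajectory that follows the repelling equilibrium into the cone, and a ball of radius $e^{-K\mathcal E}$ follows it. See Appendix C.

### 4.3 Learning Dynamics of MoE

**Theorem 4.6.** In Example 4.1 under Assumption 3.3, let $\rho\ge K\sqrt{\log d}$ and $M\ge K$. With probability at least $0.99$, the following holds for every $i\in[C]\cup\{g\}$. Some expert in Algorithm 1 reaches $|w_j^t\cdot w_i^*|\ge1/K$ at a time $t\le Kd^{(k-2)/2}$ of Phase III.

An expert that learns $w_c^*$ in Phase I gets a gate close to $v_c$. It then sees only cluster $c$, where nothing cancels. Kawata et al. give a finite-sample guarantee for their algorithm, but their router analysis omits inner products between distinct means. These are nonzero here, so we prove Theorem 4.6 directly in Appendix D.

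## 5 Conclusion

In the clustered model of Kawata et al., routing can replace $\exp(d^\gamma)$ neurons by a constant number, and we have identified $\gamma$ for an explicit family of teachers. Cancellation alone costs only polynomial width. The superpolynomial cost appears when cancellation is combined with the small correlations of generic features.

**Implications and Future Directions.** When tasks have very different strengths, replacing nearly orthogonal features by orthogonal ones can change the answer from stretched-exponential to polynomial. Several questions remain open. For even $k$, our exponent is exact for Example 4.1, but the worst case over all teachers is only shown to lie between $\frac{r-k+2}{r+2k-2}$ and $\frac{r-k+2}r$. Like the statement it strengthens, Theorem 4.2 concerns feature recovery under the population flow (1). It does not cover SGD noise, the squared loss, or biases that violate Assumption 3.3.

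## A Preliminaries

### A.1 Reduced Dynamics

Fix a neuron and put $A(t)=a\,\alpha(b+t)$. Decompose $w=z+u+n$, where $z$ lies in the span of the features, $u$ lies in the span of the means, and $n$ is orthogonal to both. By Hermite orthogonality,
$$\mathbb E[yf(x)\mid c]=A(\rho v_c\cdot u)\,(\beta_c\kappa_c^k+s_c\xi^k).\tag{2}$$
Thus (1) reads $\dot w=\nabla L-\omega w$, where $\omega=w\cdot\nabla L$ and
$$L=\frac1k\sum_{i\in[C]\cup\{g\}}\lambda_i(u)(w_i^*\cdot z)^k,\qquad \lambda_c=\beta_cA(\rho v_c\cdot u),\qquad\lambda_g=B:=\sum_cs_cA(\rho v_c\cdot u).\tag{3}$$
For each fixed $j\ge0$, the $j$th derivatives of the $\lambda_i$ are $O(\rho^j)$. With $F=B\xi^{k-1}$,
$$\begin{aligned}
\dot\kappa_c&=\textstyle\sum_{c'}(w_c^*\cdot w_{c'}^*)\lambda_{c'}\kappa_{c'}^{k-1}+\delta_cF-\omega\kappa_c,\\
\dot\xi&=F+\textstyle\sum_c\delta_c\lambda_c\kappa_c^{k-1}-\omega\xi,\\
\dot u&=\tfrac1k\big(\xi^k\nabla B+\textstyle\sum_c\kappa_c^k\nabla\lambda_c\big)-\omega u,\\
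\omega&=\textstyle\sum_c(\lambda_c+\tfrac1ku\cdot\nabla\lambda_c)\kappa_c^k+(B+\tfrac1ku\cdot\nabla B)\xi^k .
\end{aligned}\tag{4}$$

We write $m=\max_c|\kappa_c|$. The Gram matrix of the features is $I+O(\delta)$, so $(\kappa,\xi,u)$ are nearly orthonormal coordinates for $z+u$. This vector lives in a space of dimension $D\le2C+1$ and follows an autonomous vector field $\mathcal X$. Its initial density is
$$\asymp d^{D/2}\big(1-|z+u|^2\big)^{(d-D-2)/2}.\tag{5}$$

The second derivatives of $\mathcal X$ are $O(\rho^3)$. Gronwall's inequality and a continuity argument therefore give the following fact.

**(G)** Suppose that a solution on $[0,T]$ has $\int_0^T\|\nabla\mathcal X\|\,dt\le\Gamma$. Consider a path that starts within $\varepsilon$ of it and solves the equation up to an additive error $\varepsilon$. This path stays within $\varepsilon'=3(1+T)e^\Gamma\varepsilon$ of the solution, provided that $\rho^3T\varepsilon'=o(1)$.

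### A.2 A Monotone Quantity

For $z,n\ne0$, define
$$\hat z=\frac z{|z|},\quad \hat z_i=w_i^*\cdot\hat z,\quad \tau=\frac{|z|}{|n|},\quad H=\sum_i\lambda_i\hat z_i^k,\quad \tilde H=(1-|u|^2)^{k/2}H .$$
Then $kL=|z|^kH$ and $|z|=\sqrt{1-|u|^2}\;\tau/\sqrt{1+\tau^2}\le\tau$. The next two lemmas hold for any smooth bounded coefficients $\lambda_i$ in (3).

**Lemma A.1.**

(a) $\dot\tau=\tau|z|^{k-2}H$, and $\frac d{dt}\hat z_i=|z|^{k-2}\big(\sum_{i'}(w_i^*\cdot w_{i'}^*)\lambda_{i'}\hat z_{i'}^{k-1}-H\hat z_i\big)$.

(b) $\tilde H$ is nondecreasing.

(c) If $H(0)>0$, then $H\ge\tilde H(0)$ at all times, $\tau$ increases to infinity, and
$$|u(t)-u(0)|^2\le\tau(t)^2\log\big(\tilde H(t)/\tilde H(0)\big).$$

*Proof.* Part (a) follows from $\dot z=\nabla_zL-\omega z$, $\dot n=-\omega n$ and $z\cdot\nabla_zL=kL$.

For (b), let $V=\nabla_uH-kHu/(1-|u|^2)$, so that $\nabla_u\tilde H=(1-|u|^2)^{k/2}V$. Since $\omega=kL+u\cdot\nabla_uL$,
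$$\dot u=\frac{|z|^k}k(I-uu^\top)V,\qquad \frac{d\hat z}{dt}=\frac{|z|^{k-2}}k(I-\hat z\hat z^\top)\nabla_{\hat z}H .$$
Both matrices lie between $0$ and $I$. Hence
$$\frac{d\tilde H}{dt}\ge(1-|u|^2)^{k/2}\,V\cdot\dot u\ge(1-|u|^2)^{k/2}\,\frac{k|\dot u|^2}{|z|^k}.$$

For (c), we have $H\ge\tilde H\ge\tilde H(0)>0$. Since $L$ increases along the flow, $\dot\tau/\tau=kL/|z|^2\ge kL(0)$. By (a), $|z|^kH\le\tau\dot\tau$. The last display then gives $\frac d{dt}\log\tilde H\ge|\dot u|^2/(\tau\dot\tau)$, and Cauchy–Schwarz finishes the proof. ∎

**Lemma A.2 (Commitment).** For every $h>0$ there is $\eta_0>0$ with the following property. If $H\ge h$, $|u|\le\frac12$ and $|\hat z_i|\le\eta_0$ at time $t_0$, then for all $t\ge t_0$,
$$|\hat z_i(t)|\le2|\hat z_i(t_0)|\,\tau(t_0)/\tau(t)+O_h(\delta).$$

*Proof.* By Lemma A.1, $H\ge(3/4)^{k/2}h$ from time $t_0$ on. In the time variable $s=\log(\tau/\tau(t_0))$,
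$$\frac{d|\hat z_i|}{ds}\le-|\hat z_i|+K_1(\delta+\hat z_i^2),$$
where $K_1$ depends on $h$. If $\varepsilon=|\hat z_i(t_0)|\le1/(8K_1)$, then $2\varepsilon e^{-s}-\varepsilon e^{-2s}+2K_1\delta$ is a supersolution. ∎

**Lemma A.3 (Capture).** There is a constant $N_0$ such that a neuron finds $w_g^*$ if, at some time $t_0$,
$$\xi>0,\qquad m\le2\delta\xi,\qquad B\ge N_0\delta^{k-2},\qquad|z+u|\le1/\log d .$$

*Proof.* At $t_0$ the neuron lies in the cone $\{\max_c|\hat z_c|\le2\delta,\ \hat z_g>0\}$. In this cone, $\hat z_g=1-O(\delta)$ and $H=(1+O(\delta))B+O(\delta^k)$. Lemma A.1 gives $H\ge N_0\delta^{k-2}/2$ for all later times, so $|B|\le\frac32H$ while the neuron is in the cone. When $|\hat z_c|=2\delta$,
$$|z|^{2-k}\tfrac d{dt}|\hat z_c|\le K\delta^{k-1}+\delta|B|-2\delta H\le K\delta^{k-1}-\tfrac12\delta H .$$
This is negative for large $N_0$, so the neuron never leaves the cone.

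Since $\delta\ge d^{-C}$, Lemma A.1(c) gives $|u-u(t_0)|\lesssim\tau\sqrt{\log d}$. When $\tau$ reaches $1/(K\sqrt{\log d})$, we therefore have $|u|\le\frac12$ and $\xi\asymp\tau$. ∎

### A.3 The Global Coefficient in Example 4.1

Put $q=\rho\epsilon=\rho^r\ell_*^{r-1}$ and
$$P(u)=\frac{A^{(r)}(0)}{r!}\,r2^{2-r}\rho^r\,\mathrm{Re}\,(u_1+\mathrm iu_2)^r .$$
The definition of $\mathcal E$ gives $\rho\ell_*\to0$, $\mathcal E/\log d\to\infty$, and
$$\delta^{k-2}/(\rho\ell_*)^r\asymp\mathcal E^{(p-r)/2}.\tag{6}$$

**Lemma A.4.** We have $B(0)=0$. For $\rho|u|\le1$,
$$|\nabla(B-P)|\lesssim q+\rho^{r+1}|u|^r,\qquad\|\nabla^2B\|\lesssim\rho q+\rho^r|u|^{r-2}.$$
For $|u|\le2\ell_*$, we have $|\nabla B|\asymp q$ and $\|\nabla^2B\|\lesssim q/\ell_*$.

*Proof.* Setting $\epsilon=0$ changes $\nabla B$ by $O(q)$ and $\nabla^2B$ by $O(\rho q)$. When $\epsilon=0$, we have $v_c\cdot u=\mathrm{Re}\big(e^{-\mathrm i\pi c/r}(u_1+\mathrm iu_2)\big)$. Summing against $(-1)^c$ keeps only the frequencies congruent to $r$ modulo $2r$. Thus $\sum_cs_c(v_c\cdot u)^j$ vanishes for $j<r$, and equals $r2^{2-r}\mathrm{Re}(u_1+\mathrm iu_2)^r$ for $j=r$. Taylor's theorem gives all the upper bounds.

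For the lower bound, $\partial B/\partial u_3=q\sum_cA'(\rho v_c\cdot u)=q\,(CA'(0)+o(1))$. ∎

## B Proof of Limitations of the Vanilla Neural Network

**Proposition B.1.** Let $\delta\le\ell\le\ell_*/K$. Consider the initial points with $|z+u|\le\ell$ for which $\sup_t|\xi|>K\ell$. For odd $k$ there are none. For even $k$ they have probability at most $e^{-\mathcal E/K}$.

*Proof of Theorem 4.2.* Take $\ell$ to be a large multiple of $\sqrt{\log(Jd)/d}$. By (5), all neurons start with $|z+u|\le\ell$, except with probability $d^{-11}$. If $\log J$ is at most a small multiple of $\mathcal E$, then Proposition B.1 applies, and a union bound finishes the proof. ∎

**Outline of the proof.** We split a trajectory into three phases (B.1). The overlap $\xi$ stays small unless the middle phase is long (B.2). A long middle phase is impossible for odd $k$ (B.3) and exponentially unlikely for even $k$ (B.4).

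We follow the trajectory until it leaves the convex region
$$\mathcal R=\{m\le N_1\ell,\ |\xi|\le2\ell,\ |u|\le2\ell\}.$$
We may assume $z\ne0$, since points with $z=0$ are stationary. Put
$$\Lambda=\big(\delta^{k-2}/(q\ell)\big)^{1/(k-1)} .$$
By (6), $\Lambda^{k-1}\asymp\ell_*/\ell$ for odd $k$, and $\Lambda\gtrsim\mathcal E$ for even $k$. We first fix a large constant $N_1$, then a small constant $\eta$, and then require $\Lambda$ to exceed a large constant. The last requirement is ensured by $\ell\le\ell_*/K$. Implicit constants do not depend on $\eta$.

### B.1 Three Phases

Define
$$\bar B=|B|+q|\xi|,\qquad\mu=\bar B|\xi|^{k-2},\qquad\bar F=\mu|\xi|,\qquad\kappa_*=(\delta\bar F)^{1/(k-1)} .$$
In $\mathcal R$ we have $\bar B\lesssim q\ell$, and hence
$$(\delta\bar B)^{1/(k-1)}\lesssim\delta/\Lambda,\qquad\kappa_*\lesssim\delta\ell/\Lambda,\qquad\mu\lesssim\kappa_*^{k-2}/\Lambda.\tag{7}$$

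We also have $|\omega|\lesssim m^k+\ell\bar F$. Moreover $\ell m\bar F=o(m^{k-1}+\kappa_*^{k-1})$. This is immediate if $m\le\delta$, and otherwise follows from $\bar F\lesssim\delta^{k-2}\le m^{k-2}$. So (4) gives
$$\dot\kappa_c=\beta_cA(0)\kappa_c^{k-1}+\delta_cF+o(m^{k-1}+\kappa_*^{k-1}),\tag{8}$$
$$\dot u=\tfrac1k\xi^k\nabla B+o(\bar F+m^{k-1}),\qquad|\dot\xi|+|\dot u|\lesssim\bar F+o(m^{k-1}).\tag{9}$$

Let $m_\pm$ be the largest $|\kappa_c|$ among the indices with $\pm\beta_cA(0)\kappa_c^k>0$, or zero if there are none. Set
$$a_0=|A(0)|,\qquad N=4K_0,\qquad R=\max(m_+,m_-,N\kappa_*)>0 .$$
Derivatives of these Lipschitz functions are understood as one-sided derivatives. Since $|\delta_cF|\le\kappa_*^{k-1}\le a_0R^{k-1}/4$, equation (8) shows that
$$\pm\dot m_\pm\ge\tfrac12a_0R^{k-1}\quad\text{whenever }m_\pm=R.\tag{10}$$
Next, differentiate $\kappa_*=(\delta\bar B)^{1/(k-1)}|\xi|$ and use $\bar B\ge q|\xi|$. This gives
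$$|\dot\kappa_*|\lesssim(\delta/\Lambda)(|\dot\xi|+|\dot u|)\lesssim R^{k-1}/\Lambda ,$$
so $N|\dot\kappa_*|\le a_0R^{k-1}/4$.

It follows that the equality $m_+=R$ persists forward in time, and the equality $m_-=R$ persists backward in time. The time spent in $\mathcal R$ therefore splits into three consecutive phases, any of which may be empty:

1. Before a time $t_1$, we have $R=m_-=m$.
2. Between $t_1$ and a time $t_2$, we have $R=N\kappa_*\ge m$.
3. After $t_2$, we have $R=m_+=m$.

### B.2 Trajectories That Do Not Linger

In the first and third phases, $m$ is monotone and $|\dot m|\gtrsim m^{k-1}$. Over these phases, $\int m^{k-1}dt\lesssim\ell$, and by (7),
$$\int\bar F\,dt\lesssim\frac1\delta\int_0^\infty\min\Big(m,\frac{\delta\ell}\Lambda\Big)^{k-1}\frac{dm}{m^{k-1}}\lesssim\frac\ell\Lambda .$$
By (9), the pair $(\xi,u)$ moves by $O(\ell/\Lambda)+o(\ell)$ during these phases.

Suppose that the middle phase is nonempty. In it, $\xi\ne0$ and $m^{k-1}\lesssim\delta\bar F$. Hence
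$$|\dot\xi|+|\dot u|\lesssim\mu|\xi|,\qquad\big|\tfrac d{dt}\bar B\big|\lesssim\mu\bar B .$$
Put $T=\eta/\mu(t_1)$. On $[t_1,\min(t_2,t_1+T)]$, each of $\xi,\bar B,\mu,\kappa_*$ changes by a factor $1+O(\eta)$, and $(\xi,u)$ moves by $O(\eta\ell)$. We say that the trajectory *lingers* if $t_2\ge t_1+T$.

**Lemma B.2.** A trajectory that does not linger has $\sup_t|\xi|\lesssim\ell$.

*Proof.* Inside $\mathcal R$, the pair $(\xi,u)$ moves by less than $\ell$ in total. So the trajectory either stays in $\mathcal R$ forever, or reaches $m=N_1\ell$ at some time $t_0$. Consider the second case.

By (7) and (8), $m_-$ is decreasing whenever $m_-=\ell$. Thus $m_-\le\ell$ throughout. At $t_0$ we obtain
$$kL\ge\tfrac12a_0(N_1\ell)^k-K\ell^k,\qquad N_1\ell\le|z|\le KN_1\ell,$$
with $K$ independent of $N_1$. For large $N_1$, it follows that $H\ge h$ for some $h>0$ independent of $N_1$, and that $|\hat z_g|\le2/N_1\le\eta_0$. Lemma A.2 and $|z|\le\min(\tau,1)$ give, for all $t\ge t_0$,
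$$|\xi|\le2|\hat z_g(t_0)|\tau(t_0)+O(\delta)=2|\xi(t_0)|/|n(t_0)|+O(\delta)\lesssim\ell.\qquad∎$$

### B.3 Consequences of Lingering

**Lemma B.3.** For odd $k$, no trajectory lingers. For even $k$, a lingering trajectory satisfies
$$\int_{t_1}^{t_1+T}\min_c\kappa_c^{k-2}\,dt\gtrsim\eta^{k-1}\Lambda.\tag{11}$$

*Proof.* We first find an interval $U\subset[t_1,t_1+T]$ of length $T/3$ on which $|B|\gtrsim\eta\bar B$.

If $|B|\ge q|\xi|$ at $t_1$, then $|B|\ge\bar B/4$ throughout, because $B$ changes by $O(\eta\bar B)$. Otherwise $\bar B\asymp q|\xi|$, and (9) gives
$$\dot B=\tfrac1k|\nabla B|^2\xi^k+o(q\bar F).$$
Since $|\nabla B|\asymp q$, the function $B$ is then monotone with speed $\asymp\mu\bar B$. Either the first or the last third of the interval works, depending on the sign of $B$ at the midpoint.

Let $\bar\kappa=\kappa_*(t_1)$. By (7), $\bar\kappa^{k-2}T\gtrsim\eta\Lambda$. On $U$, equation (8) becomes
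$$\dot\kappa_c=\beta_cA(0)\kappa_c^{k-1}+\phi_c(t),\qquad|\phi_c|\gtrsim\eta\bar\kappa^{k-1},$$
where $\phi_c$ has the constant sign of $\delta_cF$. Here we used $|\delta_c|\gtrsim\delta$.

Let $k$ be odd. Since $\beta_c\delta_c$ takes both signs, there is a $c$ for which $\beta_cA(0)$ and $\phi_c$ have the same sign. This $\kappa_c$ moves by $\gtrsim\eta\bar\kappa^{k-1}T\gtrsim\eta^2\Lambda\bar\kappa$ on $U$. For large $\Lambda$, this contradicts $m\le N\kappa_*$.

Let $k$ be even. While $|\kappa_c|\le\eta\bar\kappa$, the term $\phi_c$ dominates. So $\kappa_c$ crosses this band at most once during $U$, in time $O(\bar\kappa^{2-k})=O(T/(\eta\Lambda))$. Hence $\min_c|\kappa_c|\ge\eta\bar\kappa$ for a total time of at least $T/4$, which gives (11). ∎

Lemmas B.2 and B.3 prove Proposition B.1 for odd $k$.

### B.4 Lingering Is Exponentially Unlikely for Even $k$

Let $\mathcal C_+=\{c:\beta_cA(0)>0\}$, which is nonempty. Put $S_0=e^{\eta\Lambda}$. We give each lingering trajectory a type and a horizon $S$:

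- Type I: $t_1\le S_0$, with $S=t_1+T$.
- Type II: $t_1>S_0$, with $S=S_0$.

In the first phase, (10) gives $m^{k-2}\lesssim1/(1+t)$, and (7) gives $\mu\lesssim m^{k-2}/\Lambda$. Both types therefore satisfy
$$\int_0^S\mu\,dt\lesssim\eta,\qquad\int_0^Sm^{k-1}dt\lesssim\ell.\tag{12}$$

**Lemma B.4.** Consider two lingering trajectories of the same type whose initial points differ only in $(\kappa_c)_{c\in\mathcal C_+}$. These points are within distance $e^{-\Lambda/K}$, where $K$ may depend on $\eta$.

*Proof.* Mark the second trajectory by primes, and assume $S\le S'$. On $[0,S]$ define
$$X=\sum_{c\in\mathcal C_+}|\kappa_c-\kappa_c'|,\qquad Y=\sum_{c\notin\mathcal C_+}|\kappa_c-\kappa_c'|+|\xi-\xi'|+|u-u'| .$$
Let $\Pi_+$ and $\Pi_-$ be the sums of $|\lambda_c(u)(\kappa_c^{k-1}-\kappa_c'^{\,k-1})|$ over $\mathcal C_+$ and its complement.

Subtract the two copies of (4). We claim that all terms other than multiples of $\lambda_c(u)(\kappa_c^{k-1}-\kappa_c'^{\,k-1})$ sum to at most $\psi\,(X+Y)$, where
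$$\psi=K\big(\mu+\mu'+\rho m^{k-1}+\rho m'^{\,k-1}\big).$$
There are three kinds of such terms.

- For $F-F'$, suppose $|\xi|\ge|\xi'|$; the other case is symmetric. Then $|F-F'|\le|B||\xi^{k-1}-\xi'^{\,k-1}|+|B-B'||\xi|^{k-1}\lesssim\mu Y$.
- Every other term involving $B$ is $\xi^k$ times a coefficient that is $O(q)$ and $O(q/\ell)$-Lipschitz on $\mathcal R$. It contributes $O(q\max(|\xi|,|\xi'|)^{k-1})\,(X+Y)$.
- The remaining local terms contribute $O(\rho\max(m,m')^{k-1})\,(X+Y)$.

This proves the claim. By (12), $\int_0^S\psi\,dt\lesssim\eta$.

Since $k-1$ is odd, $\kappa_c^{k-1}-\kappa_c'^{\,k-1}$ has the sign of $\kappa_c-\kappa_c'$. Therefore, almost everywhere,
$$\dot X\ge\Pi_+-K\delta(\Pi_++\Pi_-)-\psi(X+Y),\qquad\dot Y\le-\Pi_-+K\delta(\Pi_++\Pi_-)+\psi(X+Y).$$
Let $Q=X-Y$. For distinct initial points, $Y(0)=0<Q(0)$. As long as $Y\le Q$,
$$\dot Q\ge\tfrac12\Pi_+-6\psi Q,\qquad\dot Y\le K\delta\Pi_++3\psi Q .$$
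It follows that $\frac d{dt}(Y/Q)\le9\psi$ whenever $\frac12\le Y/Q\le1$. For small $\eta$, the ratio $Y/Q$ thus stays below $1$ on $[0,S]$.

For even $k$ and real $s,t$, we have $|s^{k-1}-t^{k-1}|\ge\frac12s^{k-2}|s-t|$. Hence $\Pi_+\gtrsim Q\min_c\kappa_c^{k-2}$. Integrating the inequality for $Q$ gives
$$X(0)\le2X(S)\exp\Big(-\frac1K\int_0^S\min_c\kappa_c^{k-2}dt\Big).$$
For type I, apply (11). For type II, use $X(S)\lesssim S_0^{-1/(k-2)}$. ∎

Now fix all initial coordinates except $(\kappa_c)_{c\in\mathcal C_+}$. By Lemma B.4, the lingering points lie in two sets of diameter at most $e^{-\Lambda/K}$. By Fubini's theorem and (5), lingering has probability $O(d^{D/2}e^{-\Lambda/K})$. Since $\Lambda\gtrsim\mathcal E\gg\log d$, Lemma B.2 completes the proof of Proposition B.1. ∎

## C Proof of Optimality

Given the signs and biases, the neurons are independent. It therefore suffices to bound from below the probability that one neuron meets the conditions of Lemma A.3.

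### C.1 Proof of Theorem 4.4

Let $T_j=\sum_cs_cv_c^{\otimes j}$, so that $T_0=0$. We first show that
$$\max_{1\le j\le r}\|T_j\|\gtrsim1.\tag{13}$$

We use interpolation by a product of affine functions. Split $v_2,\dots,v_C$ into $r$ groups of size one or two. Three unit vectors have circumradius at most $1$. So the distance from $v_1$ to the line through $v_c$ and $v_{c'}$ is at least $|v_1-v_c||v_1-v_{c'}|/2\gtrsim1$. For each group there is thus an affine function with bounded coefficients that vanishes on the group and equals $1$ at $v_1$. Their product $\Psi$ has degree at most $r$, and $\sum_cs_c\Psi(v_c)=s_1$. The left side is a linear form in $T_0,\dots,T_r$ with bounded coefficients, which proves (13).

Let $B_r$ be the Taylor polynomial of $B$ of degree $r$ at the origin, and let $\rho\ell=o(1)$. By (13), Assumption 3.3 and the equivalence of norms on polynomials, the average of $|B_r|$ over $\{|u|\le\ell\}$ is $\gtrsim(\rho\ell)^r$. The average of $B_r$ itself is zero, because the $v_c$ have equal norms and $\sum_cs_c=0$. The Taylor remainder is $O((\rho\ell)^{r+1})$. Hence
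$$\max_{|u|\le\ell}B(u)\gtrsim(\rho\ell)^r .$$

Take $\ell=K\delta^{(k-2)/r}/\rho$, and choose $|u_0|\le\ell$ with $B(u_0)\ge2N_0\delta^{k-2}$. The conditions of Lemma A.3 hold on a ball of radius $d^{-K}$ around $(\kappa,\xi,u)=(0,d^{-1/2},u_0)$. By (5), this ball has probability at least $d^{-K}e^{-Kd\ell^2}$. ∎

### C.2 Proof of Theorem 4.3

For odd $k$ this is a special case of Theorem 4.4. Let $k$ be even. We choose large constants $N_2,N_3,N_4$ in this order and put
$$\xi_0=N_2\ell_*,\qquad\xi_1=N_3\delta^{(k-2)/r}/\rho,\qquad\vartheta(\xi)=N_4\big(\delta(\rho\xi)^r\big)^{1/(k-1)}\xi .$$
By (6), $\xi_0<\xi_1$. Also $\rho\xi_1\to0$.

For $\zeta\in[-1,1]^{\mathcal C_+}$, start the flow at the following point:

- $\xi=\xi_0$, and $u$ is a fixed maximizer of $P$ on the sphere of radius $\xi_0$;
- $\kappa_c=\zeta_c\vartheta(\xi_0)$ for $c\in\mathcal C_+$, and $\kappa_c=0$ for the other $c$.

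Stop when $\xi=\xi_1$ or $m=\vartheta(\xi)$.

**The slow variables.** Let $\mathcal K=\{u:P(u)\ge\frac12\max_{|u'|=|u|}P(u')\}$. We claim that, up to the stopping time,
$$u\in\mathcal K,\qquad|u|\ge\xi_0,\qquad|u|\asymp\xi,\tag{14}$$
with constants independent of $N_2,N_3,N_4$.

We argue by continuity. While (14) holds with any fixed constants, Lemma A.4 gives $|\nabla(B-P)|\lesssim\rho^r|u|^{r-1}/N_2$ and $B\asymp(\rho|u|)^r$. Up to constants depending on the $N_i$, we also have $m^{k-1}\lesssim\delta F$, $m\lesssim\delta\xi$ and $|\omega|\lesssim\xi F$. So (4) becomes
$$\dot\xi=(1+o(1))F,\qquad\dot u=\tfrac1k\xi^k\nabla B+o(F),\qquad\dot\kappa_c=\beta_cA(0)\kappa_c^{k-1}+\delta_cF+o(\delta F).\tag{15}$$

Write $P=P_0\,\mathrm{Re}(u_1+\mathrm iu_2)^r$, where $|P_0|\asymp\rho^r$. On $\partial\mathcal K$ we have $|\nabla P|\ge2^{-(r-1)/r}r|P_0||u|^{r-1}$, while the radial part of $\nabla P$ is $\frac12r|P_0||u|^{r-1}$. The tangential part is thus $\gtrsim\rho^r|u|^{r-1}$. For large $N_2$, the ratio $P(u)/|u|^r$ therefore increases on $\partial\mathcal K$, and $u$ stays in $\mathcal K$.

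Finally, $u\cdot\nabla P=rP$ gives
$$\tfrac d{dt}|u|^2\asymp\xi^k(\rho|u|)^r\asymp\tfrac d{dt}\xi^2 .$$
Since $|u|=\xi$ initially, this proves (14). In particular $B\asymp(\rho\xi)^r$. We fix $N_3$ so that $B\ge2N_0\delta^{k-2}$ when $\xi=\xi_1$.

**A surviving trajectory.** We have $\vartheta^{k-1}\asymp N_4^{k-1}\delta F$ and $0\le\dot\vartheta\lesssim N_4N_3^{r/(k-1)}\delta F$. Take $N_4$ large. By (15), whenever $|\kappa_c|=\vartheta$, the difference $|\kappa_c|-\vartheta$ has positive derivative if $c\in\mathcal C_+$ and negative derivative otherwise.

So the coordinates outside $\mathcal C_+$ never reach $\vartheta$, and every stopping condition is met transversally. The stopping time is at most $d^K$ and is continuous in $\zeta$. Consider the map that sends $\zeta$ to $(\kappa_c/\vartheta)_{c\in\mathcal C_+}$ at the stopping time. It is a continuous self-map of the cube that fixes the boundary. A cube does not retract onto its boundary, so some $\zeta$ is mapped to $0$.

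The corresponding trajectory reaches $\xi=\xi_1$ with $\kappa_c=0$ for all $c\in\mathcal C_+$. For the other $c$, equation (15) gives $\frac d{dt}|\kappa_c|\le(1+o(1))\delta\dot\xi$, so $|\kappa_c|\le\frac32\delta\xi$. The conditions of Lemma A.3 therefore hold within distance $d^{-K}$ of its endpoint.

**Its neighborhood.** Along this trajectory, Lemma A.4 and (14) give $\|\nabla\mathcal X\|\lesssim\vartheta^{k-2}+F/\xi$. Using $dt\asymp d\xi/F$ and (6),
$$\int\|\nabla\mathcal X\|\,dt\lesssim\int_{\xi_0}^{\xi_1}\bigg[\Big(\frac{\delta^{k-2}}{(\rho\xi)^r}\Big)^{1/(k-1)}+1\bigg]\frac{d\xi}\xi\lesssim\mathcal E .$$
By (G), every initial point within $e^{-K\mathcal E}$ of its starting point also reaches the region of Lemma A.3. These points have $|z+u|\lesssim\ell_*$. By (5) they have probability at least $e^{-K\mathcal E}$, after enlarging $K$. ∎

## D Proof of MoE Training

**A favorable initialization.** Consider an objective of the form (3), whose coefficients have $j$th derivatives $O(\rho^j)$. Let $i$ be an index with $\lambda_i(0)\ge1/K_0$. For a small constant $\eta_1$, the initialization event
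$$|u|\le d^{-1/2}\le|z|\le2d^{-1/2},\qquad\hat z_i>0,\qquad\max_{i'\ne i}|\hat z_{i'}|\le\eta_1$$
has probability $\gtrsim1$ by (5). On this event $H(0)\ge1/(2K_0)$. Lemma A.1 gives $\tilde H\gtrsim1$ at all times. Since $H$ is bounded, this forces $H\asymp1$ and $1-|u|^2\gtrsim1$. Together with Lemma A.2,
$$|z|\asymp\min(\tau,1),\qquad\dot\tau\asymp\tau|z|^{k-2},\qquad\max_{i'\ne i}|\hat z_{i'}|\lesssim d^{-1/2}/\tau+\delta.\tag{16}$$
In particular, $\tau$ reaches $1$ in time $O(d^{(k-2)/2})$.

**Phase I.** Fix an expert and a cluster $c$. With probability $\gtrsim1$, we have $\beta_cA(0)>0$ and the event above holds with $i=c$. At the end of the phase, $\lambda_c\kappa_c^k\gtrsim1$ and all other feature overlaps are $O(\delta)$. By (2), $\mathbb E[yf\mid c]\gtrsim1$, and $\mathbb E[yf\mid c']=O(\delta^k)$ for $c'\ne c$.

**Phase II.** In cluster $c'$, write $x=\rho v_{c'}+G$ with $G\sim\mathcal N(0,I_d)$. We have $\mathbb E[yG\mid c']=0$ and $|f(x)-f(\rho v_{c'})|\le|w\cdot G|$. Hence $|\mathbb E[yf(x)G\mid c']|\lesssim1$, and so $\theta=v_c+O(1/\rho)$.

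For $c'\ne c$ we have $v_c\cdot v_{c'}\le\cos(2\pi/C)+o(1)$. The routing indicator therefore equals the indicator of cluster $c$, except with probability $e^{-\rho^2/K}$.

**Phase III.** By Cauchy–Schwarz, the expert follows, up to an additive error $e^{-\rho^2/K}$, the flow of (3) with
$$\lambda_c=\beta_cA(\rho v_c\cdot u),\qquad\lambda_g=s_cA(\rho v_c\cdot u),$$
and all other coefficients zero.

Fix $i\in\{c,g\}$. With probability $\gtrsim1$ over the redrawn parameters, this ideal flow satisfies (16). Run it until $\tau$ equals a small constant $\tau_1$. At that time $w\cdot w_i^*\asymp\tau_1$, and
$$\int\|\nabla\mathcal X\|\,dt\lesssim\int\big(|z|^{k-2}+\rho^2|z|^k\big)dt\lesssim\log d+\rho^2\tau_1^2 .$$
For small $\tau_1$ and $\rho\ge K\sqrt{\log d}$, fact (G) shows that the true trajectory is within $o(1)$ of the ideal one.

Thus, for each of the $C+1$ features, every expert succeeds independently with probability $\gtrsim1$. Taking $M$ to be a large constant proves Theorem 4.6. ∎
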